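# A MAXIMUM PRINCIPLE FOR DISTRIBUTED PARAMETER SYSTEMS WITH MIXED CONSTRAINTS AND CONVEX STATE CONSTRAINTS WITHOUT INTERIOR POINTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $A$ generate a $C_0$-semigroup on a separable Banach space $X$, and let the state and the control be related by

$$\dot x(t)=Ax(t)+f(t,x(t),u(t)),\qquad t\in[0,T].\tag{1.1}$$

We study the following problem.

PROBLEM MC. Minimize $J(x,u)=\int_0^Tf^0(t,x(t),u(t))\,dt$ among the mild solutions of (1.1) that satisfy

$$g(t,x(t),u(t))=0\ \text{ a.e.},\qquad h(x(0),x(T))=0,\tag{1.2}$$

$$x(t)\in Q(t)\ \text{ a.e.},\qquad (x(0),x(T))\in\Omega.\tag{1.3}$$

Here $g,h\ge0$ are Lipschitz functions, and $Q(t)$ and $\Omega$ are closed convex sets.

Yong [20, Theorem 2.4] stated a maximum principle for this problem under a finite codimension condition. His leading example is (1.3), which he absorbs into (1.2) by means of distance functions. His theorem needs no interior points of $Q(t)$ and involves no measures. It asserts the existence of multipliers $(\psi,\psi^0,\varphi^0)\neq0$ for the Hamiltonian

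$$H(t,x,u,\psi,\psi^0,\varphi^0)=\langle\psi,f(t,x,u)\rangle+\psi^0f^0(t,x,u)+\varphi^0g(t,x,u).\tag{1.4}$$

However, $g$ attains its minimum along every admissible pair. Hence the triple $(0,0,-1)$ satisfies all the conclusions of that theorem, whether the pair is optimal or not. An informative statement has to exclude this triple, and the hypotheses of [20] do not suffice for that, even when $g\equiv0$ (Example 4.6).

We prove a maximum principle that excludes this triple and still allows $Q(t)$ to have empty interior. Besides regularity assumptions of the kind made in [20], it rests on three conditions:

- The mixed constraint has an error bound with respect to a Banach space component of the control. This is required only at states in $Q(t)$.
- The sets $Q(t)$ contain segments in a dense set of directions. For a constant $Q$ it suffices that $Q\cap\mathcal D(A)$ *lie in no closed hyperplane*.
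- The disturbances of the linearized problem that can be compensated by a uniform family of variations form a finite-codimensional set. Disturbances of (1.1) are measured in $L^p(0,T;X)$.

The semigroup is arbitrary, and neither the control set nor the cost need be convex. For $p<\infty$ all multipliers are functions and the maximum condition is pointwise (Theorem 2.3). For $p=\infty$ we obtain an integral form, provided $g\equiv0$ and the control enters additively and boundedly (Theorem 2.4). For bounded $A$, constant $Q$ and $p<\infty$, the hyperplane condition is sharp: every nonempty $Q$ that violates it admits a counterexample (Example 4.4).

For end point constraints, finite codimension is developed in [9, 16, 17, 18] and refined in [13, 14]. The infinite-dimensional maximum principles known to us for nonconvex problems with state constraints [9, 11, 16] require interior points or finite codimension of the constraint set, in the state space or in a space of continuous functions. The relaxation theorem of [10] also uses interior points. In these principles the state constraint contributes a measure of bounded variation. Example 4.5 shows that no such description is possible in our setting. Constraint sets without interior have been treated for convex problems in [2, 19], and through abstract multiplier rules in [17]. Mixed constraints in finite dimensions are studied in [5, 15] under regularity conditions and in [1, 6] without them. We do not cover general nonregular mixed constraints or nonconvex sets $Q(t)$.

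The proof uses Ekeland's principle [7] and diffuse spike variations, as in [16, 20], and Clarke's exact penalization [4]. From Bergounioux and Tiba [2] we take the idea of keeping the constraints, penalizing the equation, and placing the qualification condition on its right-hand side. The new step is Proposition 3.1. A spike variation makes the state oscillate, and an arbitrarily small oscillation may leave a set with empty interior. We show that the oscillation can be kept inside $Q(t)$, with unchanged end points, at the price of an arbitrarily small error in the equation.

**2. Assumptions and the main results.** Let $X$ and $V$ be separable real Banach spaces, let $U_0$ be a complete separable metric space, and put $U=U_0\times V$. Either factor may be trivial. For $u=(a,v)\in U$ and $\eta\in V$ we write $u+\eta=(a,v+\eta)$. Products of Banach spaces carry the sum norm, and $Z=X\times V$. We fix $p\in[1,\infty]$, with conjugate exponent $p'$, and abbreviate $L^p(0,T;X)$ to $L^p(X)$.

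In an admissible pair, $u$ is measurable and $f(\cdot,x,u)$, $f^0(\cdot,x,u)$ are integrable. Let $(\bar x,\bar u)$ be an optimal pair, with $\bar u=(\bar a,\bar v)$. We put $\pi x=(x(0),x(T))$ and $f[u]=f(\cdot,\bar x(\cdot),u(\cdot))$, and define $f^0[u]$ and $g[u]$ in the same way.

(H1) $A$ generates a $C_0$-semigroup $e^{At}$. The sets $Q(t)\subset X$ and $\Omega\subset X\times X$ are closed and convex.

(H2) The maps $f$, $f^0$ and $g\ge0$ are measurable in $t$, continuous in $(x,u)$, and Lipschitz in $(x,v)$ with a constant $L$. The function $h\geq0$ is Lipschitz. The map $f$ has a Gâteaux derivative $f'$ in $(x,v)$, and $f'(t,x,a,v)z$ is continuous in $(x,v)$ for each $z\in Z$. Moreover, $f[\bar u]\in L^p(X)$.

We set $F(t)=f'(t,\bar x(t),\bar u(t))$. The symbols $g^\circ(t,x,u;z)$ and $\partial g(t,x,u)\subset Z^*$ denote Clarke's directional derivative and generalized gradient [4] with respect to $(x,v)$. We use the same notation for $f^0$, and for $h$ with respect to both of its variables. The next two hypotheses involve constants $\delta\in(0,1]$ and $K\ge0$.

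(H3) If $c\in\Omega$, $|c-\pi\bar x|\le\delta$ and $h(c)>0$, then $|\nu|\ge\delta$ for all $\nu\in\partial h(c)$.

(H4) For a.e. $t$, all $x\in Q(t)$ with $|x-\bar x(t)|\le\delta$, and all $u\in U$, there is $\eta\in V$ such that $g(t,x,u+\eta)=0$ and $|\eta|\le Kg(t,x,u)$.

Let $\mathcal W$ be the space of arcs of the form

$$y(t)=e^{At}y(0)+\int_0^te^{A(t-r)}Dy(r)\,dr,\qquad Dy\in L^p(X).$$

The function $Dy$, which stands for $\dot y-Ay$, is determined by $y$. Put

$$\mathcal C=\{y\in\mathcal W: y(t)\in Q(t)\text{ a.e.},\ \pi y\in\Omega\},$$

$$\mathcal U=\{u\text{ measurable}: f[u]\in L^p(X),\ f^0[u]\in L^1\}.$$

The class $\mathcal U$ is stable under addition of elements of $L^p(V)$.

(H5) The following set is dense in $X$:

$$\mathcal E=\{e\in\mathcal D(A):\ y(t)\pm re\in Q(t)\text{ a.e., for some }y\in\mathcal W,\ r>0\}.$$

Remark 2.1. If $Q(t)\equiv Q$, constant arcs show that $\mathcal E$ contains all multiples of differences of points of $Q\cap\mathcal D(A)$. These multiples form a linear subspace. Thus (H5) holds whenever $Q\cap\mathcal D(A)$ lies in no closed hyperplane. Hypothesis (H3) is taken from [20]. Hypothesis (H4) is void if $g\equiv0$. It also holds for the scalar constraint $0\le v\le x$, with $g=v^-+(v-x)^+$ and $Q=[0,\infty)$, although this constraint is nonregular at $x=0$.

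A *variation* is a quadruple $\tau=(\xi,\eta,u,k)$ with

$$\bar x+\xi\in\mathcal C,\qquad \eta\in L^p(V),\qquad u\in\mathcal U,\quad g[u]=0,\qquad k\in X\times X.$$

We write $z=(\xi,\eta)$ and

$$|\tau|=\|\xi\|_\infty+\|D\xi\|_p+\|\eta\|_p+\|f[u]\|_p+\|f^0[u]\|_1+|k|.$$

The *defect* of $\tau$ is the element of $\mathcal Z=L^p(X)\times X\times X$ given by

$$\Delta(\tau)=(\Delta_0(\tau),\ \pi\xi-k),\qquad \Delta_0(\tau)=D\xi-Fz-(f[u]-f[\bar u]).\tag{2.1}$$

Call a sequence $(x_n,u_n)\in\mathcal C\times\mathcal U$, $u_n=(a_n,v_n)$, *approximating* if $x_n\to\bar x$ uniformly and if, for a.e. $t$, we have $v_n(t)\to\bar v(t)$ and $a_n(t)=\bar a(t)$ for large $n$. A family $\mathcal V$ of variations is *uniform* if $|\tau|$ is bounded on $\mathcal V$ and, along every approximating sequence,

$$\omega_n:=\sup_{\tau\in\mathcal V}\Big\{\|(f'(\cdot,x_n,u_n)-F)z\|_p+\|g^\circ(\cdot,x_n,u_n;z)^+\|_p+h^\circ(\pi x_n;k)^+\Big\}\to0.\tag{2.2}$$

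This notion is modeled on the uniform tangent sets of [13]. A subset of a Banach space is *finite-codimensional* if its closed convex hull contains a translate of a ball of a closed subspace of finite codimension (cf. [16]).

(H6) There is a uniform family $\mathcal V$ such that $\Delta(\mathcal V)$ is finite-codimensional in $\mathcal Z$.

Remark 2.2. If $h\equiv0$, we may let $k$ run through the unit ball around $\pi\xi$. It then suffices to check (H6), and the interiority condition in (ii) below, for $\Delta_0(\mathcal V)$ in $L^p(X)$.

THEOREM 2.3 (Maximum Principle). *Let $p<\infty$ and let* (H1)–(H6) *hold. Then there are $\psi^0\le0$, $\nu\in\partial h(\pi\bar x)$, weak\* measurable functions $\psi,\zeta:[0,T]\to X^*$, and a function $\varphi^0\le0$, with $|\psi|,|\zeta|,\varphi^0\in L^{p'}$, such that*

$$(\psi,\psi^0,\nu)\ne0,\tag{2.3}$$

$$\int_0^T\big(\langle\psi,D\xi\rangle-\langle\zeta,\xi\rangle\big)\,dt+\langle\nu,\pi\xi\rangle\ge0,\qquad\forall\,\xi\in\mathcal C-\bar x,\tag{2.4}$$

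*and, for a.e. $t$,*

$$(\zeta(t),0)\in F(t)^*\psi(t)+\psi^0\partial f^0(t,\bar x(t),\bar u(t))+\varphi^0(t)\,\partial g(t,\bar x(t),\bar u(t)),\tag{2.5}$$

$$H(t,\bar x(t),\bar u(t),\psi(t),\psi^0,\varphi^0(t))=\max_{u\in U}H(t,\bar x(t),u,\psi(t),\psi^0,\varphi^0(t)).\tag{2.6}$$

*If $p=1$, then $\varphi^0$ can be taken constant. Furthermore:*

(i) *If no nonzero element of $\partial h(\pi\bar x)$ is nonnegative on $\pi(\mathcal C-\bar x)$, then $(\psi,\psi^0)\ne0$. This applies when $h\equiv0$, and when $\mathcal C=\mathcal W$.*

(ii) *If $0$ is an interior point of $\overline{\operatorname{co}}\,\Delta(\mathcal V)$, then $\psi^0<0$.*

Inequality (2.4) combines the adjoint equation with the transversality condition. When $\mathcal C=\mathcal W$, we may vary $\xi(0)$ and $D\xi$ freely. Fubini's theorem then turns (2.4), for a weak\* continuous version of $\psi$, into

$$\psi(t)=e^{A^*(T-t)}\psi(T)+\int_t^Te^{A^*(r-t)}\zeta(r)\,dr,\qquad(\psi(0),-\psi(T))=\nu.\tag{2.7}$$

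This is the form used in [20], where the transversality condition is printed with the opposite sign.

For bounded controls it is often natural to compensate only bounded disturbances. This leads to the case $p=\infty$.

THEOREM 2.4. *Let $p=\infty$ and let* (H1)–(H6) *hold. Suppose that $V=\{0\}$, $g\equiv0$ and $f=f_1(t,x)+f_2(t,u)$, where $f_2$ is bounded and $f_1'$ is uniformly continuous in $x$ in the operator norm, uniformly in $t$. Then there are $\psi\in L^\infty(X)^*$, $\psi^0\le0$ and $\nu\in\partial h(\pi\bar x)$ satisfying* (2.3), *and a weak\* measurable $\zeta^0(t)\in\psi^0\partial f^0(t,\bar x(t),\bar u(t))$, such that*

$$\langle\psi,D\xi-F\xi\rangle-\int_0^T\langle\zeta^0,\xi\rangle\,dt+\langle\nu,\pi\xi\rangle\ge0,\qquad\forall\,\xi\in\mathcal C-\bar x,\tag{2.8}$$

$$\langle\psi,f[u]-f[\bar u]\rangle+\psi^0\int_0^T(f^0[u]-f^0[\bar u])\,dt\le0,\qquad\forall\,u\in\mathcal U.\tag{2.9}$$

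*Assertions* (i) *and* (ii) *remain true.*

**3. Proof of the main results.** We prove the two theorems together. We use Lyapunov's convexity theorem and the measurable selection theorem for multifunctions with measurable graph [3]. For $p<\infty$ we also identify $L^p(X)^*$ with the space of weak\* measurable functions whose norm is in $L^{p'}$ [12].

A constant arc $e\in\mathcal D(A)$ belongs to $\mathcal W$, and $De=-Ae$. If $y\in\mathcal W$ and $\chi$ is a real Lipschitz function, then $\chi y\in\mathcal W$ and

$$D(\chi y)=\chi'y+\chi Dy.\tag{3.1}$$

Indeed, $r\mapsto e^{A(t-r)}y(r)$ is a primitive of $e^{A(t-r)}Dy(r)$ on $[0,t]$, so (3.1) follows by integration by parts.

PROPOSITION 3.1. *Assume* (H1) *and* (H5). *Let $x\in\mathcal C$, $B_1,\dots,B_m\in L^p(X)$, $c\in L^1(\mathbf R^l)$ and $\kappa>0$. Let $\alpha_i\ge0$ satisfy $\sum_i\alpha_i\le1$. Then there are disjoint measurable sets $E_1,\dots,E_m\subset[0,T]$ and an arc $\tilde x\in\mathcal C$ such that*

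$$\operatorname{meas}E_i=\alpha_iT,\qquad\int_{E_i}c\,dt=\alpha_i\int_0^Tc\,dt,\tag{3.2}$$

$$\pi\tilde x=\pi x,\qquad\|\tilde x-x\|_\infty\le\kappa,\qquad\Big\|D\tilde x-Dx-\sum_i(1_{E_i}-\alpha_i)B_i\Big\|_p\le\kappa.\tag{3.3}$$

Proof. Let $\kappa'>0$. By separability and (H5), we can partition $(0,T)$ into countably many measurable sets $N_j$, each contained in a compact interval $I_j\subset(0,T)$, and find $e_{ij}\in\mathcal E$ with $|B_i-e_{ij}|\le\kappa'$ on $N_j$. Averaging the arcs associated with $e_{1j},\dots,e_{mj}$ gives $y_j\in\mathcal W$ and $r_j>0$ such that, for a.e. $t$,

$$y_j(t)+\sum_is_ie_{ij}\in Q(t)\qquad\text{whenever }\max_i|s_i|\le r_j.\tag{3.4}$$

Take Lipschitz functions $\chi_j:[0,T]\to[0,1]$ that equal $1$ on $I_j$ and vanish at $0$ and $T$. Choose $\mu_j>0$ so small that $\sum_j\mu_j\le1$ and

$$\sum_j\mu_j\Big(\|y_j-x\|_\infty+\|D(\chi_j(y_j-x))\|_p+r_j\sum_i(|e_{ij}|+|Ae_{ij}|)\Big)\le\kappa'.\tag{3.5}$$

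Cut $I_j$ into finitely many intervals of length at most $\mu_jr_j$. By Lyapunov's theorem, the trace of $N_j$ on each of these intervals has $m$ disjoint subsets that carry the fractions $\alpha_1,\dots,\alpha_m$ of the integral of $(1,c)$ over that trace. Let $E_i$ be the union of all the $i$th subsets. Then (3.2) holds. The function

$$s_{ij}(t)=\int_0^t1_{N_j}(1_{E_i}-\alpha_i)\,dr$$

vanishes at the cut points and outside $I_j$. Hence $|s_{ij}|\le\mu_jr_j$ and $s_{ij}=\chi_js_{ij}$. Define

$$\tilde x=x+\sum_j\Big(\mu_j\chi_j(y_j-x)+\sum_is_{ij}e_{ij}\Big).$$

By (3.5) the series converges uniformly and $\|\tilde x-x\|_\infty\le\kappa'$. Clearly $\pi\tilde x=\pi x$. The $n$th partial sum equals

$$\Big(1-\sum_{j\le n}\mu_j\chi_j\Big)x+\sum_{j\le n}\mu_j\chi_j\Big(y_j+\sum_i\frac{s_{ij}}{\mu_j}e_{ij}\Big).$$

By (3.4), this is a convex combination of points of $Q(t)$. Thus $\tilde x(t)\in Q(t)$ a.e.

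Applying $D$ term by term, with the help of (3.1), gives a series that converges in $L^1(X)$. This follows from (3.5) and from the bound $|e_{ij}|\le|B_i|+\kappa'$ on $N_j$. Therefore the function estimated at the end of (3.3) is

$$\sum_j\Big(\mu_jD(\chi_j(y_j-x))-\sum_is_{ij}Ae_{ij}\Big)+\sum_{i,j}1_{N_j}(1_{E_i}-\alpha_i)(e_{ij}-B_i).$$

Its $L^p$ norm is at most $C(m,T)\kappa'$. In particular $\tilde x\in\mathcal C$, and (3.3) holds if $\kappa'$ is small. ∎

*Step 1. The penalized problem.* Let $\mathcal P=\mathcal C\times\mathcal U\times L^p(V)$. With a point $P=(x,b,\beta)\in\mathcal P$ we associate the control $u=b+\beta$, the cost $J(P)=J(x,u)$, and the residual

$$w=Dx-f(\cdot,x,u)\in L^p(X).$$

Spike variations will act on $b$, and small variations on $\beta$. Put

$$\varrho(b,b')=1_{\{b\ne b'\}}+|f[b]-f[b']|+|f^0[b]-f^0[b']|+\big||f[b]|^p-|f[b']|^p\big|,$$

omitting the last term if $p=\infty$, and

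$$d(P,P')=\|x-x'\|_\infty+\|w-w'\|_p+\|\beta-\beta'\|_p+\int_0^T\varrho(b,b')\,dt.$$

We claim that $(\mathcal P,d)$ is complete. Suppose that $\sum_n d(P_n,P_{n+1})<\infty$. Then $x_n\to x$ uniformly, $w_n\to w$ in $L^p$, and $\beta_n\to\beta$ in $L^p$ and a.e. For a.e. $t$, the sequence $b_n(t)$ is eventually equal to some $b(t)$. Fatou's lemma gives $\int\varrho(b_n,b)\to0$, so $b\in\mathcal U$.

The functions $f(\cdot,x_n,u_n)-f[b_n]$ converge a.e. and are bounded by $L(|x_n-\bar x|+|\beta_n|)$, so they converge in $L^1$. Consequently $Dx_n\to w+f(\cdot,x,b+\beta)$ in $L^1$. The limit lies in $L^p$. Hence $x\in\mathcal C$ and $w$ is the residual of $(x,b,\beta)$, which proves the claim. The same reasoning shows that $J$ is continuous on $\mathcal P$ and that

$$\mathcal P_0=\{P\in\mathcal P:g(\cdot,x,u)=0\text{ a.e.}\}$$

is closed.

For $0<\sqrt\varepsilon<\delta/2$, set

$$\Phi_\varepsilon(P)=(J(P)-J(\bar x,\bar u)+\varepsilon)^++h(\pi x)+\|w\|_p.$$

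By optimality, $\Phi_\varepsilon>0$ on $\mathcal P_0$. Its value at $\bar P=(\bar x,\bar u,0)$ is $\varepsilon$. Ekeland's principle yields $P_\varepsilon=(x_\varepsilon,b_\varepsilon,\beta_\varepsilon)\in\mathcal P_0$ that satisfies $d(P_\varepsilon,\bar P)\le\sqrt\varepsilon$ and minimizes $\Phi_\varepsilon+\sqrt\varepsilon\,d(\cdot,P_\varepsilon)$ on $\mathcal P_0$. We denote its control and residual by $u_\varepsilon$ and $w_\varepsilon$, and put $F_\varepsilon=f'(\cdot,x_\varepsilon,u_\varepsilon)$.

Let $P\in\mathcal P$ satisfy $\|x-\bar x\|_\infty\le\delta$ and $g(\cdot,x,u)\in L^p$. By (H4) and measurable selection, we can move $P$ into $\mathcal P_0$ by adding to $\beta$ a function bounded by $Kg(\cdot,x,u)$. This changes $\Phi_\varepsilon$ and $d(\cdot,P_\varepsilon)$ by at most a constant times $\|g(\cdot,x,u)\|_p$. Hence there is $\Lambda$, independent of $\varepsilon$ and $P$, such that

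$$\Phi_\varepsilon(P)+\Lambda\|g(\cdot,x,u)\|_p+\sqrt\varepsilon\,d(P,P_\varepsilon)\ge\Phi_\varepsilon(P_\varepsilon).\tag{3.6}$$

*Step 2. Perturbations of $P_\varepsilon$.* Consider triples $\theta=(y,\eta,\lambda)$, where $y\in\mathcal C$, $\eta\in L^p(V)$, and $\lambda$ is a finitely supported probability on $\{u\in\mathcal U:g(\cdot,x_\varepsilon,u)=0\}$. These triples form a convex set. Let $\lambda$ have atoms $u_i$ with weights $\lambda_i$, and write $z_\theta=(y-x_\varepsilon,\eta)$. For $\rho\in(0,1)$ put

$$x^\rho=x_\varepsilon+\rho(y-x_\varepsilon),\qquad B_i^\rho=f(\cdot,x^\rho,u_i+\rho\eta)-f(\cdot,x^\rho,u_\varepsilon+\rho\eta),$$

and let $c_i^\rho$ be the same difference for $f^0$.

Apply Proposition 3.1 to $x^\rho$ and the $B_i^\rho$, with $\alpha_i=\rho\lambda_i$ and $\kappa=\rho^2$. As $c$, take the vector of all the functions $c_i^\rho$ and $\varrho(u_i-\beta_\varepsilon,b_\varepsilon)$. With the resulting $\tilde x$ and $E_i$, define $P^\rho=(\tilde x,b^\rho,\beta_\varepsilon+\rho\eta)$, where $b^\rho=u_i-\beta_\varepsilon$ on $E_i$ and $b^\rho=b_\varepsilon$ elsewhere. Its control $u^\rho$ satisfies

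$$f(\cdot,x^\rho,u^\rho)=f(\cdot,x^\rho,u_\varepsilon+\rho\eta)+\sum_i1_{E_i}B_i^\rho.$$

By (3.3), the terms $1_{E_i}B_i^\rho$ cancel in the residual of $P^\rho$. Thus, in $L^p(X)$,

$$w^\rho=Dx^\rho-f(\cdot,x^\rho,u_\varepsilon+\rho\eta)-\rho\sum_i\lambda_iB_i^\rho+O(\rho^2)=w_\varepsilon+\rho W(\theta)+o(\rho),\tag{3.7}$$

where

$$W(\theta)=Dy-w_\varepsilon-F_\varepsilon z_\theta-\sum_i\lambda_if(\cdot,x_\varepsilon,u_i).$$

Here we used that $B_i^\rho$ differs from its value at $\rho=0$ by at most $2L\rho|z_\theta|$. The expansion of $f$ follows from dominated convergence if $p<\infty$, and from the uniform continuity of $f_1'$ if $p=\infty$.

Similarly, (3.2) and Fatou's lemma give

$$J(P^\rho)\le J(P_\varepsilon)+\rho\Big(S(\theta)+\int_0^T(f^0)^\circ(t,x_\varepsilon,u_\varepsilon;z_\theta)\,dt\Big)+o(\rho),\tag{3.8}$$

with $S(\theta)=\sum_i\lambda_iJ(x_\varepsilon,u_i)-J(P_\varepsilon)$.

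Since $g$ vanishes at $(x_\varepsilon,u_i)$, we have

$$0\le g(\cdot,\tilde x,u^\rho)\le g(\cdot,x^\rho,u_\varepsilon+\rho\eta)+L\rho|z_\theta|1_{\bigcup E_i}+L\rho^2.$$

The set $\bigcup E_i$ has measure $\rho T$, and $g$ also vanishes at $(x_\varepsilon,u_\varepsilon)$. For $p<\infty$, Fatou's lemma therefore gives

$$\|g(\cdot,\tilde x,u^\rho)\|_p\le\rho\|g^\circ(\cdot,x_\varepsilon,u_\varepsilon;z_\theta)\|_p+o(\rho).\tag{3.9}$$

For $p=\infty$ this is trivial, since then $g\equiv0$. Finally, by (3.2), (3.3) and (3.7),

$$h(\pi\tilde x)\le h(\pi x_\varepsilon)+\rho h^\circ(\pi x_\varepsilon;\pi(y-x_\varepsilon))+o(\rho),\qquad d(P^\rho,P_\varepsilon)\le\rho R(\theta)+o(\rho),\tag{3.10}$$

where

$$R(\theta)=\|y-x_\varepsilon\|_\infty+\|W(\theta)\|_p+\|\eta\|_p+\sum_i\lambda_i\int_0^T\varrho(u_i-\beta_\varepsilon,b_\varepsilon)\,dt.$$

*Step 3. Approximate multipliers.* Let $\mathcal M_\varepsilon$ be the set of all

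$$\mathbf m=(\sigma,\gamma^0,\gamma,\psi,\nu)\in[0,1]\times L^1(Z)^*\times L^p(Z)^*\times L^p(X)^*\times\partial h(\pi x_\varepsilon)$$

with the following properties: $\sigma=1$ if the first term of $\Phi_\varepsilon(P_\varepsilon)$ is positive; $\|\psi\|\le1$ and $\langle\psi,w_\varepsilon\rangle=\|w_\varepsilon\|_p$; and, for all $z$,

$$\langle\gamma^0,z\rangle\le\sigma\int_0^T(f^0)^\circ(t,x_\varepsilon,u_\varepsilon;z)\,dt,\qquad\langle\gamma,z\rangle\le\Lambda\|g^\circ(\cdot,x_\varepsilon,u_\varepsilon;z)\|_p.\tag{3.11}$$

This set is convex and weak\* compact. Both right-hand sides in (3.11) are continuous and sublinear in $z$, because $g^\circ\ge0$ at zeros of $g$. By the Hahn–Banach theorem, each is the maximum of the linear functionals that it dominates. Define

$$\ell(\mathbf m,\theta)=\sigma S(\theta)+\langle\gamma^0+\gamma,z_\theta\rangle+\langle\psi,W(\theta)\rangle+\langle\nu,\pi(y-x_\varepsilon)\rangle+\sqrt\varepsilon R(\theta).$$

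Insert $P^\rho$ into (3.6), use (3.7)–(3.10), divide by $\rho$, and let $\rho\downarrow0$. We obtain $\max_{\mathbf m}\ell(\mathbf m,\theta)\ge0$ for every $\theta$.

The function $\ell$ is affine and continuous in $\mathbf m$, which ranges over a compact convex set, and it is convex in $\theta$. Under these conditions Fan's minimax theorem [8] gives $\max_{\mathbf m}\inf_\theta\ell=\inf_\theta\max_{\mathbf m}\ell$. Hence some $\mathbf m_\varepsilon\in\mathcal M_\varepsilon$ satisfies $\ell(\mathbf m_\varepsilon,\theta)\ge0$ for all $\theta$. One of the three terms of $\Phi_\varepsilon(P_\varepsilon)$ is positive, so the definition of $\mathcal M_\varepsilon$ and (H3) yield

$$\sigma_\varepsilon+\|\psi_\varepsilon\|+|\nu_\varepsilon|\ge\delta.\tag{3.12}$$

Now let $\tau=(\xi,\eta,u,k)$ be a variation. By (H4), we can add to $u$ a measurable $V$-valued function bounded by $KL\sqrt\varepsilon$ so that the resulting control $u'$ satisfies $g(\cdot,x_\varepsilon,u')=0$. Let $\theta$ consist of $\bar x+\xi$, $\eta$ and the unit mass at $u'$. Since $D\bar x=f[\bar u]$ and $d(P_\varepsilon,\bar P)\le\sqrt\varepsilon$, we have

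$$\|W(\theta)-\Delta_0(\tau)\|_p\le C\sqrt\varepsilon+\|(F_\varepsilon-F)z\|_p,\qquad\Big|S(\theta)-\int_0^T(f^0[u]-f^0[\bar u])\,dt\Big|\le C\sqrt\varepsilon,$$

and $R(\theta)\le C$. Here $C$ depends only on the data and on a bound for $|\tau|$. Therefore

$$\sigma_\varepsilon\int_0^T(f^0[u]-f^0[\bar u])\,dt+\langle\gamma_\varepsilon^0+\gamma_\varepsilon,z\rangle+\langle\psi_\varepsilon,\Delta_0(\tau)\rangle+\langle\nu_\varepsilon,\pi\xi\rangle\ge-C\sqrt\varepsilon-\|(F_\varepsilon-F)z\|_p.\tag{3.13}$$

*Step 4. The limit and its nontriviality.* Take $\varepsilon=4^{-n}$ for large $n$, and use $n$ as the index. Since $\sum_n d(P_n,\bar P)<\infty$, the sequence $(x_n,u_n)$ is approximating. The multipliers $\mathbf m_n$ are bounded. Let $(\sigma,\gamma^0,\gamma,\psi,\nu)$ be their weak\* limit along a free ultrafilter on the integers.

Clarke's directional derivative is upper semicontinuous. Together with Fatou's lemma, this shows that $\nu\in\partial h(\pi\bar x)$ and that (3.11) holds with $(\bar x,\bar u)$ in place of $(x_\varepsilon,u_\varepsilon)$. For fixed $z$ we have $\|(F_n-F)z\|_p\to0$. This follows from (H2) and dominated convergence if $p<\infty$, and from the assumption on $f_1'$ if $p=\infty$. Thus every variation satisfies

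$$\sigma\int_0^T(f^0[u]-f^0[\bar u])\,dt+\langle\gamma^0+\gamma,z\rangle+\langle\psi,\Delta_0(\tau)\rangle+\langle\nu,\pi\xi\rangle\ge0.\tag{3.14}$$

We put $\psi^0=-\sigma$.

Suppose that $\sigma=0$. We have $\|\gamma_n^0\|\le L\sigma_n$. For $\tau\in\mathcal V$, (2.2) gives $\langle\gamma_n,z\rangle\le\Lambda\omega_n$ and $\langle\nu_n,k\rangle\le\omega_n$. Hence (3.13) implies

$$\langle(\psi_n,\nu_n),q\rangle\ge-C(\sigma_n+\omega_n+2^{-n}),\qquad\forall\,q\in\overline{\operatorname{co}}\,\Delta(\mathcal V).\tag{3.15}$$

The right-hand side tends to $0$ along the ultrafilter. By (H6), the set in (3.15) contains $q_0+\{q\in\mathcal Z_0:|q|\le r\}$ for some $q_0$, some $r>0$ and some closed subspace $\mathcal Z_0$ of finite codimension. It follows that

$$r\,\|(\psi_n,\nu_n)|_{\mathcal Z_0}\|\le\langle(\psi_n,\nu_n),q_0\rangle+o(1).$$

If $(\psi,\nu)=0$, then $(\psi_n,\nu_n)$ tends to zero in norm both on $\mathcal Z_0$ and on a finite-dimensional complement of $\mathcal Z_0$. This contradicts (3.12), and (2.3) is proved.

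When $\sigma=0$, (3.15) also shows that the nonzero functional $(\psi,\nu)$ is nonnegative on $\overline{\operatorname{co}}\,\Delta(\mathcal V)$. Then $0$ is not an interior point of that set. This proves (ii).

*Step 5. The adjoint relation and the maximum condition.* Test the first inequality in the limit form of (3.11) with the functions $1_Ez_j$, where $E$ is measurable and $\{z_j\}$ is a countable dense subset of $Z$. This gives $\gamma^0(t)\in\sigma\,\partial f^0(t,\bar x(t),\bar u(t))$ a.e. If $p=\infty$, put $\zeta^0=-\gamma^0$. Then (3.14) with $u=\bar u$ is (2.8), and with $\xi=0$ it is (2.9).

Let $p<\infty$. The second inequality in the limit form of (3.11) says that, for every $z$,

$$\max\Big\{\int_0^T\varphi\,g^\circ(t,\bar x,\bar u;z)\,dt-\langle\gamma,z\rangle:\ \varphi\ge0,\ \|\varphi\|_{p'}\le\Lambda\Big\}\ge0.$$

The minimax theorem provides one $\varphi$ that serves for all $z$. As above, it follows that $\gamma(t)\in\varphi(t)\,\partial g(t,\bar x(t),\bar u(t))$ a.e. Put

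$$\varphi^0(t)=-\max\{\varphi(t),\ LK(|\psi(t)|+\sigma)\}.$$

If $p=1$, replace this function by its essential infimum. The set $\partial g$ is convex and contains $0$ along the optimal pair, so $-\gamma(t)\in\varphi^0(t)\,\partial g$.

Write $F^*\psi-\gamma^0-\gamma=(\zeta,\zeta_V)$ and take $u=\bar u$ in (3.14). The choice $\xi=0$, with $\eta$ arbitrary, gives $\zeta_V=0$, and hence (2.5). The choice $\eta=0$ gives (2.4).

Next let $H_0(t,u)=\langle\psi(t),f(t,\bar x(t),u)\rangle+\psi^0f^0(t,\bar x(t),u)$. With $z=0$, (3.14) reads

$$\int_0^T\big(H_0(t,u(t))-H_0(t,\bar u(t))\big)\,dt\le0\qquad\text{for }u\in\mathcal U,\ g[u]=0.\tag{3.16}$$

Suppose that, for $t$ in a set of positive measure, some $u$ satisfies $g(t,\bar x(t),u)=0$ and $H_0(t,u)>H_0(t,\bar u(t))$. Select such a $u$ measurably, keep it on a subset of positive measure where $f[u]$ and $f^0[u]$ are bounded, and use $\bar u$ elsewhere. This contradicts (3.16). Thus, for a.e. $t$, $\bar u(t)$ maximizes $H_0(t,\cdot)$ on the zero set of $g(t,\bar x(t),\cdot)$. For arbitrary $u\in U$, (H4) now gives

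$$H_0(t,u)\le H_0(t,\bar u(t))+LK(|\psi(t)|+\sigma)\,g(t,\bar x(t),u),$$

which implies (2.6).

It remains to prove (i). Suppose that $(\psi,\psi^0)=0$, so that $\nu\ne0$. Take Lipschitz functions $0\le\chi_n\le1$ that equal $1$ at $0$ and $T$ and tend to $0$ on $(0,T)$. If $\xi\in\mathcal C-\bar x$, then $\chi_n\xi\in\mathcal C-\bar x$. Inserting these arcs into (2.4) or (2.8) and letting $n\to\infty$, we get $\langle\nu,\pi\xi\rangle\ge0$, contrary to the assumption in (i). That assumption is obvious if $h\equiv0$. It holds if $\mathcal C=\mathcal W$, because $\pi\mathcal W$ is a subspace containing $\mathcal D(A)\times\mathcal D(A)$. Both theorems are proved. ∎

**4. Applications and examples.** We first derive (H6) from a condition of the type used in [20]. Write $Fz=F_x\xi+F_v\eta$, and let $\Gamma(t,r)$ be the evolution operator of $A+F_x(t)$. For a closed convex set $\Omega_0\subset X\times X$ and $M>0$, put

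$$\mathcal R=\Big\{\int_0^T\Gamma(T,r)(f[u]-f[\bar u]+F_v\eta)\,dr:\ g[u]=0,\ \|f[u]\|_1+\|f^0[u]\|_1\le M,\ \|\eta\|_\infty\le M\Big\},$$

$$\mathcal Q=\{k_1-\Gamma(T,0)k_0:\ k=(k_0,k_1)\in\Omega_0-\pi\bar x,\ |k|\le M\}.$$

COROLLARY 4.1. *Let $p=1$, $Q(t)\equiv X$, $\Omega=X\times X$ and $h=\operatorname{dist}(\cdot,\Omega_0)$. Assume* (H1), (H2) *and* (H4), *with $f$ continuously Fréchet differentiable in $(x,v)$. Let $g=G^+$, where $G$ has the regularity required of $f^0$. Suppose that some $\eta^*\in L^\infty(V)$ satisfies $G^\circ(t,\bar x,\bar u;(0,\eta^*))\le-1$ a.e. on the set where $G(t,\bar x,\bar u)=0$. If $\mathcal R-\mathcal Q$ is finite-codimensional in $X$, then* (2.5)–(2.7) *hold with $\nu\in\partial h(\pi\bar x)$, constants $\psi^0,\varphi^0\le0$, and $(\psi,\psi^0)\ne0$.*

Proof. Hypothesis (H5) is trivial. Hypothesis (H3) holds because the subgradients of $h$ outside $\Omega_0$ have norm one. Take $u,\eta,k$ as in the definitions of $\mathcal R$ and $\mathcal Q$, with corresponding elements $r\in\mathcal R$ and $q\in\mathcal Q$. For $\|w\|_1\le1$ and $|e|\le1$, solve

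$$D\xi=F_x\xi+F_v\eta+f[u]-f[\bar u]+w,\qquad\xi(0)=k_0+e.$$

By Gronwall's inequality, $|\xi|+|\eta|\le C_0$ for a fixed $C_0$. Let $N=2LC_0$, and let $\mathcal V$ consist of the variations $(\xi,\eta+N\eta^*,u,k)$. Their defects are

$$\Big(w-NF_v\eta^*,\ \ e,\ \ r-q+\Gamma(T,0)e+\int_0^T\Gamma(T,s)w(s)\,ds\Big).$$

So $\Delta(\mathcal V)$ is the image, under an affine homeomorphism of $\mathcal Z$, of the product of two balls and $\mathcal R-\mathcal Q$. Hence it is finite-codimensional.

We check (2.2). The first term tends to zero by dominated convergence, since the functions $z$ are uniformly bounded. For a.e. $t$ and large $n$, either $G(t,x_n,u_n)<0$ or $G^\circ(t,x_n,u_n;(0,\eta^*))\le-1/2$. In both cases $g^\circ(t,x_n,u_n;z)\le0$ throughout $\mathcal V$, by the choice of $N$. So the second term also tends to zero. Finally, convexity gives $h^\circ(\pi x_n;k)\le h(\pi x_n+k)\le|\pi x_n-\pi\bar x|$. Theorem 2.3 now applies. ∎

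The next two applications allow state constraints with empty interior and nonconvex control sets.

COROLLARY 4.2. *Let $h\equiv0$, let $f^0(t,\bar x(t),u)$ be bounded, and let all hypotheses of Theorem 2.4 other than* (H6) *hold. Suppose there are $y\in\mathcal C$, $r>0$ and an integer $m$ with the following property. For a.e. $t$, every point within distance $r$ of $Dy(t)-F(t)(y(t)-\bar x(t))$ is the mean of $m$ points of $f(t,\bar x(t),U)$. Then* (2.8) *and* (2.9) *hold with $\psi^0=-1$ and $\nu=0$.*

Proof. Put $\xi=y-\bar x$. The variations with this $\xi$, arbitrary $u$ and bounded $k$ form a uniform family. Given $\|w\|_\infty\le r$, select measurable controls $u_1,\dots,u_m$ such that the mean of the $f[u_i]$ is $Dy-F\xi-w$. The mean of the corresponding defects $\Delta_0$ is $w$. Now apply Remark 2.2 and (ii), and rescale the multipliers. ∎

For instance, consider any positive semigroup on $X=L^2(0,1)$ and the system

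$$\dot x=Ax+u,\qquad|u(t)|=1,\qquad x(t)\ge0,\qquad x(0)=x_0\ge0.$$

The positive cone has empty interior. Its intersection with $\mathcal D(A)$ is dense in it, by positivity of the resolvent, so (H5) holds. The condition of Corollary 4.2 is met with $y(t)=e^{At}x_0$, $r=1$ and $m=2$.

EXAMPLE 4.3. Let $\mathcal O$ be a bounded smooth domain in a Euclidean space of any dimension, and let $\omega_0\Subset\omega\subset\mathcal O$ be nonempty open sets. Let $A$ be the Dirichlet Laplacian in $X=L^2(\mathcal O)$. Take $p=2$, $V=\{0\}$, $g=h=0$, $\Omega=\{x_0\}\times X$, and

$$f=\Theta(x)+1_\omega u,\qquad U_0=\{u\in L^2(\omega):u=0\text{ or }\|u\|\ge1\},\qquad Q=\{x:|x|\le1\text{ a.e. in }\omega_0\}.$$

Here $\Theta\in C^1(\mathbf R)$ has a bounded derivative and acts pointwise, and $\|\cdot\|$ is the norm of $L^2(\omega)$. Let $f^0$ satisfy (H2) and $|f^0(t,\bar x(t),u)|\le C(1+\|u\|^2)$, and let $\bar u$ be square integrable. The set $Q$ has empty interior, but (H1)–(H5) hold.

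For $\|w\|_2\le1$, solve $D\xi_w=F\xi_w+w$ with $\xi_w(0)=0$. Choose $\chi\in C_c^\infty(\omega)$ equal to $1$ on $\omega_0$, and put $\xi=(1-\chi)\xi_w$. Then $\bar x+\xi\in\mathcal C$, and

$$j:=D\xi-F\xi-w=-\chi w+2\nabla\chi\cdot\nabla\xi_w+(A\chi)\xi_w$$

is supported in $\omega$. By parabolic $L^2$ regularity and the Aubin–Lions lemma, the functions $j$ form a bounded set in $L^2(X)$, and the functions $\xi$ form a relatively compact one.

Fix a unit vector $e\in L^2(\omega)$. The two controls $\bar u+j\pm(1+\|\bar u+j\|)e$ take values in $U_0$, and the mean of the two corresponding defects $\Delta_0$ is $w$. Along an approximating sequence, the operators of multiplication by $\Theta'(x_n)$ converge strongly on $L^2(X)$, hence uniformly on compact sets. This gives (2.2).

Theorem 2.3 therefore holds with $\psi^0=-1$ and $\psi\in L^2(X)$. In particular, for a.e. $t$, $\bar u(t)$ maximizes $\int_\omega\psi(t)u-f^0(t,\bar x(t),u)$ over the nonconvex set $U_0$.

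We finish with three examples that delimit the hypotheses and the conclusion. In all of them $V=\{0\}$ and $g\equiv0$.

EXAMPLE 4.4 (the hyperplane condition is sharp). Let $A$ be bounded and $p<\infty$. Let $Q$ be any nonempty closed convex set on which some $x^*\in X^*\setminus\{0\}$ is constant. Take $h\equiv0$, $\Omega=X\times X$, and

$$U_0=\{u\in X:\langle x^*,u\rangle=0\text{ or }|\langle x^*,u\rangle|\ge1\},\qquad f=u-Ax,\qquad f^0=-\min\{|\langle x^*,u\rangle|,1\}.$$

Every admissible control satisfies $\langle x^*,u\rangle=0$ a.e. Hence a constant state in $Q$, with $\bar u=0$, is optimal. Hypotheses (H1)–(H4) are clear. If $\langle x^*,e\rangle=1$, the variations with $\xi=0$ and $u=-w\pm(1+|\langle x^*,w\rangle|)e$ have mean defect $w$. So (H6) holds.

However, applying (2.6) to $\pm e$ gives $\psi^0=0$. Applying it to $\pm u$ for all $u\in U_0$ then gives $\psi=0$. Since also $\nu=0$, (2.3) fails. Together with Remark 2.1, this shows the following. For bounded $A$ and a constant nonempty $Q$, hypotheses (H1)–(H4) and (H6) imply the conclusion of Theorem 2.3 for all data if and only if $Q$ lies in no closed hyperplane.

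EXAMPLE 4.5 (the adjoint state need not have bounded variation). Let $X=U_0=\ell^2$, $A=0$, $f=u$, $h\equiv0$ and $\Omega=\{0\}\times X$, and let $Q$ be the positive cone. Choose distinct points $t_n\in(T/3,2T/3)$, and put

$$\psi_*(t)=\big(n^{-1}1_{[0,t_n]}(t)\big)_{n\ge1},\qquad f^0=\tfrac12|u+\psi_*(t)|^2.$$

For an admissible pair with coordinates $x_n$,

$$J(x,u)-J(0,0)=\tfrac12\|u\|_2^2+\sum_n\frac{x_n(t_n)}{n}\ge0.$$

So $(0,0)$ is optimal. All hypotheses hold with $p=2$; for (H6) take $\xi=0$ and $u=-w$. The maximum condition alone forces $\psi=-\psi^0\psi_*$ a.e., and the essential variation of $\psi_*$ is $\sum_n1/n=\infty$. Thus no adjoint equation driven by an $X^*$-valued measure of bounded variation can yield $(\psi,\psi^0)\ne0$ here.

EXAMPLE 4.6 (tangent cones do not suffice). We use the classical fact that the Hilbert cube has no supporting hyperplane at its center. Let $X=\ell^2$, $A=0$, $U_0=[-1,1]$, $f=u\,(1/n)_{n\ge1}$ and $f^0=u$. Omit (1.3), and let $h$ be the distance to

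$$\{0\}\times\{x:|x_n|\le n^{-2}\text{ for all }n\}.$$

Admissibility forces $\int_0^Tu\,dt=0$, so $(0,0)$ is optimal. The cone generated by $\partial h(0,0)$ is $X^*\times\{0\}$. Hence the tangent cone used in [20] is $\{0\}\times X$, and all hypotheses of [20, Theorem 2.4] hold. The adjoint equation and the transversality condition give $\psi=0$, and the maximum condition then gives $\psi^0=0$. So those hypotheses do not imply $(\psi,\psi^0)\ne0$, and a further requirement such as the uniformity (2.2) is needed.
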